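# Spectral Estimation with Single-Snapshot ESPRIT: The Exact Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations, Single-Snapshot ESPRIT (SS-ESPRIT) breaks down abruptly at a critical noise level. This level is determined here, with its exact constant, for Gaussian noise and a large number $M$ of data.

For a fixed number of frequencies, of arbitrary separation and dynamic range, the transition occurs where the least nonzero singular value of the signal Hankel matrix equals the norm of the noise Hankel matrix. For well-separated frequencies and square matrices, this is 1.38 dB above the level at which the periodogram succeeds. For $M^\gamma$ well-separated frequencies of equal strength that leave an arc free, the transition occurs at a strictly higher signal level, given by a convex problem.

## 1. Introduction

Consider $n=M+1$ noisy samples
$$y_k^\varepsilon=y_k+\varepsilon_k,\qquad y_k=\sum_{j=1}^s x_jz_j^k,\qquad z_j=e^{-2\pi i\omega_j},\qquad k=0,\dots,M,$$
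with distinct frequencies $\mathcal S=\{\omega_1,\dots,\omega_s\}\subset\mathbb T$ and $x_{\min}=\min_j|x_j|>0$. We call the $z_j$ the nodes. Let $|\omega-\omega'|$ be the distance on $\mathbb T$ and $\delta$ the minimum separation of $\mathcal S$. Then $\rho=M\delta$ is the separation in Rayleigh lengths (1 RL $=1/M$).

### 1.1 SS-ESPRIT and its threshold

Let $N=n-L$, where $L/n\to\alpha\in(0,1/2]$. Form the $L\times N$ Hankel matrices $H_1=(y_{j+k})$ and $H_2=(y_{j+k+1})$, indexed from zero, and their noisy versions $H_i^\varepsilon=H_i+E_i$. Let $\sigma_j$ and $\sigma_j^\varepsilon$ be the singular values of $H_1$ and $H_1^\varepsilon$, and let $\hat H_1=U\Sigma V^*$ be the rank-$s$ truncation of $H_1^\varepsilon$.

SS-ESPRIT [1], a form of the matrix pencil method [2], uses the spectrum of $\hat H_1^\dagger H_2^\varepsilon$. Apart from $N-s$ zeros, this is the spectrum of
$$A=U^*H_2^\varepsilon V\Sigma^{-1}.$$
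The error $\mu$ is the Hausdorff distance in $\mathbb C$ between the spectrum of $A$ and the nodes.

Fannjiang [1] assumes $\|E_1\|<\sigma_s$ to ensure that $\hat H_1$ has rank $s$. Separately, he reports a phase transition in the simulated success rate. We ask whether the rank condition is that phase transition. The answer is yes for fixed $s$ and no for polynomially large $s$.

Later guarantees for ESPRIT [3, 4] require the noise norm to be below a fraction of $\sigma_s$. Near that level, their error bounds are of order $M$ RL. The rate $\tilde O(M^{-3/2})$ of [5], for a Toeplitz variant, carries the cube of the noise level and gives no Rayleigh accuracy there either. The optimal rates for Gradient-MUSIC [6] hold under a sufficiently small noise constant. None of these results locates a threshold. Breakdown is usually attributed to subspace swap [7]. For square noise matrices with independent entries, the singular vectors lose the signal at half the noise norm [8].

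To describe the thresholds, let $\mathsf Hf:L^2(0,1-\alpha)\to L^2(0,\alpha)$ be the operator with kernel $f(t+t')$, for $f\in L^2(0,1)$. Put
$$\kappa=\sup_{\|f\|=1}\|\mathsf Hf\|=\sup_{\|u\|=\|v\|=1}\|u*v\|,$$
where $u\in L^2(0,\alpha)$ and $v\in L^2(0,1-\alpha)$. This constant governs the norm of random Toeplitz and Hankel matrices [9, 10]. For $\alpha=1/2$, $2\kappa^2=0.686981\ldots$ [11]. Define
$$\theta_\gamma=\max\{\theta\ge0:\ \|\mathsf H(\theta+f)\|\le\kappa\ \text{ for some } f \text{ with } \|f\|^2\le\gamma\}.\tag{1}$$
The choice $f=-\sqrt\gamma$ and the triangle inequality give
$$\theta_0=\frac{\kappa}{\sqrt{\alpha(1-\alpha)}},\qquad\theta_0+\sqrt\gamma\le\theta_\gamma\le\theta_0(1+\sqrt\gamma).\tag{2}$$

For noise of variance $\nu^2$, the threshold is $\sigma_s=\kappa\nu\sqrt{n\log n}$ when $s$ is fixed (Theorem 2). It is $x_{\min}=\theta_\gamma\nu\sqrt{(\log n)/n}$ when $s=n^{\gamma+o(1)}$, under the hypotheses of Theorem 3.

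Throughout, $n$ is large and the signal may depend on $n$. Positive constants $C,c$ may depend on fixed parameters, including $s$ when $s$ is fixed. "W.h.p." means with probability tending to one.

## 2. Stability analysis

We first use the displacement structure of Hankel matrices [12] to reduce the error of SS-ESPRIT to boundary values of a resolvent.

Let $G$ be an $L\times N$ Hankel matrix whose defining sequence is given at the indices $-1,\dots,M$. We give $y_{-1}$ its natural value, while $\varepsilon_{-1}$ may be chosen freely. The formulas for $(Gv)_j$ and $(G^*u)_k$ then extend to $j=-1,L$ and $k=-1,N$. For $x=(u,v)\in\mathbb C^L\oplus\mathbb C^N$, put
$$\partial x=(u_0,u_{L-1},v_0,v_{N-1}),\qquad\partial_Gx=\big((Gv)_{-1},(Gv)_L,(G^*u)_{-1},(G^*u)_N\big).$$
Stack these maps into an $8\times n$ matrix $\nabla_G$.

Let $S$ be the shift $(Su)_j=u_{j+1}$, with last entry zero. Reindexing gives
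$$u^*(SG-GS^*)v=\overline{(G^*u)_N}\,v_{N-1}-\bar u_{L-1}(Gv)_L,$$
$$u^*(S^*G-GS)v=\overline{(G^*u)_{-1}}\,v_0-\bar u_0(Gv)_{-1}.$$
Hence the dilation $\mathcal G=\begin{pmatrix}0&G\\G^*&0\end{pmatrix}$ and $\mathcal T=\operatorname{diag}(S,S^*)$ satisfy
$$[\mathcal T,\mathcal G]=\nabla_G^*J\nabla_G\tag{3}$$
with a fixed $8\times8$ matrix $J$.

Let $\mathcal H,\mathcal E,\mathcal H^\varepsilon$ be the dilations of $H_1,E_1,H_1^\varepsilon$. Write $R=(\zeta-\mathcal E)^{-1}$ and $R^\varepsilon=(\zeta-\mathcal H^\varepsilon)^{-1}$. Take any factorization $H_1=U_0DV_0^*$ with $D$ of size $s\times s$. Then $\mathcal H=\mathcal U\mathcal D\mathcal U^*$, where $\mathcal U=\operatorname{diag}(U_0,V_0)$ and $\mathcal D$ is the dilation of $D$.

The columns of $U_0$ and $V_0$ are exponential sums, so they extend to all integers. Their four exterior rows form a matrix $\mathcal V$ with $\partial_{H_1}=\mathcal V\mathcal D\mathcal U^*$. If $p$ is row $L$ of $U_0$, then
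$$SU_0=U_0A_0-e_{L-1}p,\tag{4}$$
where the eigenvalues of $A_0$ are the nodes.

Set $P=UU^*$, $\Gamma=U_0^*PU_0$ and $\beta(\zeta)=\nabla_{H_1^\varepsilon}R^\varepsilon(\zeta)\mathcal U$.

**Lemma 1.** *Suppose $\sigma_{s+1}^\varepsilon<r_1<r_2<\sigma_s^\varepsilon$ and $\Gamma$ is invertible. Let $\mathsf d_j$ consist of the $j$-th columns of $\partial\mathcal U$, of $\mathcal V$, and of $\beta(\zeta)$ for $r_1\le|\zeta|\le r_2$. Then $A$ is similar to $A_0+\Gamma^{-1}B$, where $B_{ij}=\mathsf Q(\mathsf d_i,\mathsf d_j)$. The sesquilinear form $\mathsf Q$ depends only on $r_1,r_2$ and is bounded in the supremum norm. Without noise, $B=0$.*

*Proof.* We have $UAU^*=PH_2^\varepsilon\hat H_1^\dagger$ and $H_2^\varepsilon v=SH_1^\varepsilon v+e_{L-1}(H_1^\varepsilon v)_L$. By (4), the matrix of $UAU^*$ in the basis $PU_0$ of $\operatorname{Range}U$ is $A_0+\Gamma^{-1}B$, with
$$B=U_0^*P[S,P]U_0+U_0^*Pe_{L-1}\big((H_1^\varepsilon\hat H_1^\dagger U_0)_L-p\big).$$
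Both terms vanish without noise.

Let $\mathcal P=\operatorname{diag}(UU^*,VV^*)=I-\frac1{2\pi i}\oint_{|\zeta|=r_1}R^\varepsilon d\zeta$. For $|\zeta|\le r_1$, the spectral theorem gives
$$\beta_+(\zeta):=\nabla_{H_1^\varepsilon}\mathcal PR^\varepsilon(\zeta)\mathcal U=\frac1{2\pi i}\oint_{|\xi|=r_2}\frac{\beta(\xi)}{\xi-\zeta}\,d\xi .$$
By (3) and $[\mathcal T,R^\varepsilon]=R^\varepsilon[\mathcal T,\mathcal H^\varepsilon]R^\varepsilon$, the first term of $B$ is the upper left block of
$$\mathcal U^*\mathcal P[\mathcal T,\mathcal P]\mathcal U=-\frac1{2\pi i}\oint_{|\zeta|=r_1}\beta_+(\bar\zeta)^*J\beta(\zeta)\,d\zeta.$$
In the second term, $e_{L-1}^*PU_0$ is read off from $\partial\mathcal U$ and $\oint\beta$. The row $(H_1^\varepsilon\hat H_1^\dagger U_0)_L$ is part of $-\beta_+(0)$. ∎

For $|\zeta|>\|E_1\|$, let $K=\mathcal D^{-1}-\mathcal U^*R\mathcal U$. By Woodbury's identity, $K$ is invertible exactly when $R^\varepsilon$ exists. In that case $\mathcal X=K^{-1}\mathcal D^{-1}$ satisfies $R^\varepsilon\mathcal U=R\mathcal U\mathcal X$ and $\mathcal D\mathcal U^*R^\varepsilon\mathcal U=\mathcal X-I$. Thus, if $r_1>\|E_1\|$,
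$$\beta=\nabla_{E_1}R\mathcal U\mathcal X+\binom{0}{\mathcal V(\mathcal X-I)},\qquad\mathcal U^*\mathcal P\mathcal U=\mathcal U^*\mathcal U-\frac1{2\pi i}\oint_{|\zeta|=r_1}\mathcal U^*R\mathcal U\mathcal X\,d\zeta.\tag{5}$$

Now fix $s$ and take $U_0,V_0$ orthonormal. Scale the data so that $\sigma_s=1$, and assume $\|E_1\|\le1-c_0$. Put $r_1=1-2c_0/3$, $r_2=1-c_0/3$ and $\varepsilon_{-1}=0$.

Every row of $\mathcal U$ and $\mathcal V$ has norm at most $Cn^{-1/2}$, whatever the separation (cf. [13]). Indeed, an exponential sum $f$ with these nodes satisfies, for each step $m$, a recurrence with unimodular roots. This gives
$$|f_j|^2\le4^s\sum_{i=1}^s|f_{j\pm im}|^2.$$
Choose the sign that points towards the middle of the index range and average over $1\le m\le(L-1)/(2s)$. The same argument applies to $V_0$.

Replace $\varepsilon_k$ by $e^{2\pi ikt}\varepsilon_k$. This conjugates $\mathcal E$ by the unitary matrix $\mathcal M_t=\operatorname{diag}\big((e^{2\pi ijt})_{j<L},(e^{-2\pi ikt})_{k<N}\big)$. By Parseval's identity and the row bound,
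$$\int_0^1\|w^*\mathcal M_t^*\mathcal U\|^2dt\le C\|w\|^2/n\qquad(w\in\mathbb C^n).\tag{6}$$
Under this modulation, each row $w^*$ of $\mathcal E^{k+1}$ or $\partial_{E_1}\mathcal E^k$ becomes $w^*\mathcal M_t^*$, up to a phase. Such a row has norm at most $\|\varepsilon\|\,\|E_1\|^k$. Therefore the quantity
$$\Xi(t)=\|\mathcal E\mathcal U\|+\sqrt n\sum_{k\ge0}r_1^{-k}\big(\|\partial\mathcal E^{k+1}\mathcal U\|+\|\partial_{E_1}\mathcal E^k\mathcal U\|\big),$$
computed with the modulated noise, satisfies $\int_0^1\Xi\,dt\le C\|\varepsilon\|$.

Suppose $\Xi$ is below a small constant. Then $\sigma_{s+1}^\varepsilon\le\|E_1\|<r_1$ and $\sigma_s^\varepsilon\ge1-\|E_1V_0\|>r_2$. On the annulus $r_1\le|\zeta|\le r_2$, the Neumann series gives
$$\mathcal U^*R\mathcal U=\zeta^{-1}I+O(\Xi),\qquad\nabla_{E_1}R\mathcal U=\binom{\zeta^{-1}\partial\mathcal U}{0}+O(\Xi n^{-1/2}).$$
Since $\|\mathcal D^{-1}\|=1<1/r_2$, the matrix $\mathcal X$ is bounded and within $O(\Xi)$ of its noiseless value. By (5), $\Gamma=I+O(\Xi)$. Also, each $\mathsf d_j$ is $O(n^{-1/2})$ and within $O(\Xi n^{-1/2})$ of its noiseless value. Lemma 1 now shows that
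$$A\text{ is similar to }A_0+O(\Xi/n).\tag{7}$$

By (4), $A_0^*A_0=I+O(1/n)$. A triangular Schur form $T$ of $A_0$ thus satisfies $T^*=T^{-1}+O(1/n)$, so its off-diagonal part is $O(1/n)$. For $\lambda\le1$, the resolvent of $A_0$ is therefore at most $Cn\lambda^{-s}$ outside the discs of radius $\lambda/n$ about the nodes.

If $\Xi\le c\lambda^s$, each component of the union of these discs keeps its number of eigenvalues as the perturbation in (7) is switched on. Hence $n\mu\le C\Xi^{1/s}$.

If $L\delta\ge1+c_0$, the discrete Ingham inequalities [1, Theorem 3] place all singular values of the two Vandermonde factors of $H_1$ in $[c\sqrt n,C\sqrt n]$. Then $A_0$ has a well-conditioned eigenbasis, and the same argument gives $n\mu\le C\Xi$.

Markov's inequality completes the proof of the following theorem.

**Theorem 1.** *Fix $s$ and $c_0\in(0,1)$. Let $\varepsilon$ be any vector with $\|E_1\|\le(1-c_0)\sigma_s$. Let $\mu(t)$ be the error for the noise $e^{2\pi ikt}\varepsilon_k$. Then, for $0<\lambda\le1$,*
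$$\big|\{t\in\mathbb T:\mu(t)>\lambda/n\}\big|\le\frac{C\|\varepsilon\|}{\sigma_s\lambda^s}.$$
*If $L\delta\ge1+c_0$, then $\lambda^s$ may be replaced by $\lambda$.*

**Remark 1.** Equivalently, the noise is left unchanged and all frequencies are shifted by $t$. No statistical assumption on $\varepsilon$ is involved.

The converse results rest on the fact that accurate eigenvalues force $U$ to concentrate near $\mathcal S$ in frequency. Let $Z=S+e_{L-1}e_0^*$ be the cyclic shift on $\mathbb C^L$. Let $\Pi_\Delta$ be its spectral projection for the eigenvalues at distance at least $\Delta$ from every node. Put $\hat p=(H_1^\varepsilon V\Sigma^{-1})_L$.

**Lemma 2.** *If $\mu\le\Delta/2$, then $\|\Pi_\Delta U\|\le6\Delta^{-1}(\|\hat p\|^2+2s\mu)^{1/2}$.*

*Proof.* We have $A=U^*\tilde U$ with $\tilde U=SU+e_{L-1}\hat p$. Let $Q^*AQ$ be a Schur form, with diagonal $\hat\Lambda=\operatorname{diag}(\lambda_j)$. Expanding the square gives
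$$\|\tilde UQ-UQ\hat\Lambda\|_F^2+\|e_0^*U\|^2=\|\hat p\|^2+\sum_j(1-|\lambda_j|^2)\le\|\hat p\|^2+2s\mu.$$
Since $ZU-\tilde U=e_{L-1}(e_0^*U-\hat p)$, it follows that $\|ZUQ-UQ\hat\Lambda\|_F\le3(\|\hat p\|^2+2s\mu)^{1/2}$. On the range of $\Pi_\Delta$, each $Z-\lambda_j$ is bounded below by $\Delta/2$. ∎

## 3. Threshold analysis

From now on the $\varepsilon_k$ are i.i.d. circular complex Gaussian variables with $\mathbb E|\varepsilon_k|^2=\nu^2$. Except in the statements of the theorems, the data are divided by $\nu\sqrt{n\log n}$.

### 3.1 Gaussian Hankel matrices

The coefficients $g_k=\sum_j\varepsilon_je^{2\pi ijk/n}$, $k\in\mathbb Z_n$, are i.i.d., with $\mathbb P(|g_k|>\tau)=n^{-\tau^2}$. Let $F=(n^{-1/2}e^{-2\pi ijk/n})$, and let $F_L$ consist of its first $L$ rows. Then
$$E_1=H[g]:=F_L\operatorname{diag}(g)F_N^T,\qquad\|H[g]\|\le\|g\|_\infty.$$
Put $a_\omega=L^{-1/2}(e^{-2\pi ij\omega})_{j<L}$ and $b_\omega=N^{-1/2}(e^{2\pi ik\omega})_{k<N}$.

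For $f\in C^1[0,1]$, let $h=h^{f,\omega}$ be the coefficient vector of the sequence $n^{-1}f(j/n)e^{-2\pi ij\omega}$. Summation by parts and Riemann sums give
$$|h_k|\le\frac{C}{1+n|k/n-\omega|},\qquad\|h\|\to\|f\|,\qquad\|H[h]\|\to\|\mathsf Hf\|.$$
We need four facts. The decomposition into clusters follows Sen and Virág [9].

**(F1) Distant groups decouple.** Let $G_i=\sum_{\omega\in\mathcal K_i}D_\omega a_\omega b_\omega^*$, with $|\mathcal K_i|$ and $|D_\omega|$ bounded. Suppose that the sum of $(n|\omega-\omega'|)^{-1}$ over all $\omega'$ outside the group of $\omega$ tends to zero, uniformly in $\omega$. Then the ordered singular values of $\sum G_i$ and $\bigoplus G_i$ differ uniformly by $o(1)$.

Indeed, write $\sum G_i=\mathsf a\mathsf D\mathsf b^*$ with $\mathsf D$ diagonal. Its nonzero singular values are those of $(\mathsf a^*\mathsf a)^{1/2}\mathsf D(\mathsf b^*\mathsf b)^{1/2}$. By Schur's test, both Gram matrices are within $o(1)$ of their block diagonal parts. The same then holds for the square roots.

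**(F2) Sparse vectors.** For fixed $m$, we have $\|H[g]\|\le(\kappa+o(1))\|g\|$ uniformly over vectors with at most $m$ nonzero entries.

To see this, take a sequence of such unit vectors. Along a subsequence, the entries converge, and each cyclic difference of support points is constant or diverges. The vectors then split into distant groups $h^{f_i,\omega_i}+o(1)$, where the $f_i$ are fixed trigonometric polynomials of norm at most one. Now apply (F1).

**(F3) Clusters.** Fix $\tau>0$ and let $\ell=\lceil\log^2n\rceil$. Call $k$ large if $|g_k|>\tau$. Join large indices at cyclic distance at most $\ell$, and call the components $\mathcal K$ clusters. Writing $g_{\mathcal K}$ for the restriction of $g$, we have $\|E_1-\sum H[g_{\mathcal K}]\|\le\tau$.

The expected number of chains of $m$ large indices is at most $n(2\ell)^mn^{-m\tau^2}$. So w.h.p. the clusters have bounded size and $\|g\|_\infty\le2$. Then (F1) applies, because $(\log n)/\ell\to0$.

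There are $n^{1+o(1)}$ possible clusters of bounded size. Each satisfies $\|g_{\mathcal K}\|^2\ge t$ with probability $n^{-t+o(1)}$. By (F2), for fixed $t,q>0$, w.h.p. all but at most $n^{1-t+q}$ clusters satisfy $\|H[g_{\mathcal K}]\|\le\kappa\sqrt t+o(1)$.

**(F4) Copies.** Say that the noise *copies $f$ at $\omega$* if $|g_k-h_k^{f,\omega}|\le\tau/2$ whenever $|k/n-\omega|\le3\ell/n$. Translating a symmetric set by $h$ multiplies its Gaussian measure by at least $n^{-\|h\|^2}$. So this event has probability at least $n^{-\|f\|^2+o(1)}$. The events at sites more than $6\ell/n$ apart are independent.

On this event, the large indices in the window lie within $O(1)$ of $n\omega$. They form one cluster $\mathcal K$, possibly empty, and $\|g_{\mathcal K}-h^{f,\omega}\|_\infty\le2\tau$.

These facts imply that, in probability,
$$\sigma_k(E_1)\to\kappa\sqrt{1-\gamma}\qquad\text{if }\ \log k/\log n\to\gamma\in[0,1).\tag{8}$$
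The upper bound is (F3) with $t>1-\gamma$. For the lower bound, any $f\in C^1$ with $\|f\|^2<1-\gamma$ is w.h.p. copied at more than $k$ of $\lfloor n/(7\ell)\rfloor$ equispaced sites. In both cases, apply (F1) and let $\tau\to0$. In particular, $\|E_1\|\to\kappa$, as in [10] for real entries.

### 3.2 A fixed number of frequencies

**Theorem 2.** *Let $s$ be fixed, with arbitrary frequencies and amplitudes.*

*(i) If $\liminf\sigma_s/(\nu\sqrt{n\log n})>\kappa$, then $n\mu\to0$ in probability. If also $\liminf L\delta>1$, then $\mu=O_{\mathbb P}(\nu x_{\min}^{-1}n^{-3/2})$.*

*(ii) If $\limsup\sigma_s/(\nu\sqrt{n\log n})<\kappa$, then for every $q>0$, w.h.p. $\mu>n^{-q}$.*

**Remark 2.** The error jumps from $o(1)$ RL to at least $M^{1-o(1)}$ RL. For separated frequencies it has the Cramér–Rao order, with no logarithmic factor, at any fixed margin above the threshold.

*Proof.* The law of the noise is invariant under modulation, and $\|\varepsilon\|^2\log n\to1$ in probability. So (i) follows from Theorem 1 and (8).

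For (ii), note that $\sigma_s^\varepsilon\ge\sigma_{2s}(E_1)\to\kappa$. We first show that w.h.p. $\|\hat p\|\le n^{-c}$.

Let $(u,v,\sigma)$ be a retained singular triple of $H_1^\varepsilon$, and let $x=(u,v)$. The vector $\mathcal Hx=(\sigma-\mathcal E)x$ lies in the range of $\mathcal U$ and has norm at most $C\sigma$. The row bound for $\mathcal V$ gives $|(H_1v)_L|/\sigma\le Cn^{-1/2}$.

It remains to bound $(E_1v)_L=w^*x$, where $w^*$ is a row of $\partial_{E_1}$. Let $\mathcal Q$ be the spectral projection of $\mathcal E$ for $[-\kappa/2,\kappa/2]$. Since $\mathcal Qx=\sum_k\sigma^{-k-1}\mathcal E^k\mathcal Q\mathcal Hx$, w.h.p.
$$|w^*\mathcal Qx|\le C\sum_{k\ge0}(3\kappa/4)^{-k}\|w^*\mathcal E^k\mathcal Q\mathcal U\|.$$
By (6), the right side has expectation $O(n^{-1/2})$.

For the complementary part, $\|w^*(I-\mathcal Q)\|^2\le(2/\kappa)^{2k-2}w^*\mathcal E^{2k-2}w$. Let $\mathsf C=(\varepsilon_{(i+j)\bmod n})=F\operatorname{diag}(g)F^T$. The monomials in $w^*\mathcal E^{2k-2}w$ form a subsum of those in $((\mathsf C\mathsf C^*)^k)_{LL}$. Every monomial in $\varepsilon,\bar\varepsilon$ has nonnegative mean, so
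$$\mathbb E\,w^*\mathcal E^{2k-2}w\le\mathbb E|g_0|^{2k}=k!/\log^kn.$$
Taking $k=\lfloor\kappa^2(\log n)/8\rfloor$ gives $\mathbb E\|w^*(I-\mathcal Q)\|^2\le2^{-k}$. This proves the bound on $\hat p$.

It suffices to treat $q$ so small that w.h.p. $\|\hat p\|^2\le n^{-q}$. Choose $0<\gamma<q/8$ with $\kappa':=\kappa\sqrt{1-\gamma}>\limsup\sigma_s$. Let $P'$ project onto the left singular vectors of $E_1$ with singular value above $\kappa'$. By (8), w.h.p. $\operatorname{rank}P'\le n^{2\gamma}$.

Let $(u_s,v_s)$ be the $s$-th singular pair of $H_1$. Both $E_1v_s$ and $E_1^*u_s$ have mean square norm $O(1/\log n)$. Hence
$$\|\sigma_su_sv_s^*+(I-P')E_1\|\le\kappa'+o(1).$$
Take a unit vector $u\in\operatorname{Range}U$ orthogonal to the first $s-1$ left singular vectors of $H_1$. Then
$$\kappa-o(1)\le\|u^*H_1^\varepsilon\|\le\kappa'+o(1)+\|E_1\|\,\|P'u\|.$$
Thus w.h.p. $\|P'U\|\ge c$.

Finally, let $\Delta=n^{-q/4}$. The diagonal entries of $I-\Pi_\Delta$ are $O(\Delta)$. By modulation invariance, $\mathbb E[P';\operatorname{rank}P'\le n^{2\gamma}]$ is diagonal. Therefore
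$$\mathbb E\big[\|P'(I-\Pi_\Delta)\|_F^2;\ \operatorname{rank}P'\le n^{2\gamma}\big]\le Cn^{2\gamma-q/4}\to0.$$
So w.h.p. $\|\Pi_\Delta U\|\ge c/2$. By Lemma 2, this excludes $\mu\le n^{-q}$. ∎

### 3.3 Many frequencies

When $s$ grows, the average (6) must be replaced by a uniform bound. Put $\mathcal U_\omega=\operatorname{diag}(a_\omega,b_\omega)$ and $\varepsilon_{-1}=\varepsilon_M$.

**Lemma 3.** *For fixed $r>\kappa$, w.h.p. $\|\nabla_{E_1}R(\zeta)\mathcal U_\omega\|\le Cn^{-1/2}$ for all $\omega\in\mathbb T$ and all $|\zeta|\ge r$.*

*Proof.* Fix $\kappa<r_0<r$. The set $\Omega=\{g:\|H[g]\|\le r_0,\ \|g\|_\infty\le2\}$ is convex, and its probability tends to one.

Write $\mathcal E=\mathcal F\mathsf G\mathcal F^*$, where $\mathcal F=\operatorname{diag}(F_L,\bar F_N)$ and $\mathsf G$ is the dilation of $\operatorname{diag}(g)$. Fix $|\zeta|=r$ and a row $\chi$ of $\sqrt n\operatorname{diag}(F,\bar F)$, and put
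$$\hat R=\mathcal F^*R\mathcal F,\qquad X=\chi(I+\mathsf G\hat R).$$
Each row of $\sqrt n\,\partial R\mathcal F$ has the form $X/\zeta$, and each row of $\sqrt n\,\partial_{E_1}R\mathcal F$ has the form $X-\chi$. We therefore bound the entries of $X$. They are indexed by two copies of $\mathbb Z_n$. Let $\langle k,l\rangle$ be one plus the cyclic distance between the residues of $k$ and $l$.

*Step 1: localization.* The projection $\Theta=\mathcal F^*\mathcal F$ has circulant blocks and $|\Theta_{kk'}|\le C/\langle k,k'\rangle$. Fix $l$ and let $W=\operatorname{diag}(w_k)$, where $w_k=\langle k,l\rangle$. The entries of $W^{1/4}\Theta W^{-1/4}-\Theta$ are at most
$$Cw_{k'}^{-1/4}\max(w_k,w_{k'})^{-3/4}.$$
Schur's test with the vector $(w_k^{-1/2})$ gives $\|W^{1/4}\Theta W^{-1/4}\|\le C$.

Since $W$ commutes with $\mathsf G$, the three lines theorem gives $\|W^q\Theta\mathsf G\Theta W^{-q}\|\le r_0^{1-4q}C^{4q}$ on $\Omega$. Fix $q>0$ so small that this is less than $r$. Summing $\hat R=\sum_k\zeta^{-k-1}\Theta(\Theta\mathsf G\Theta)^k$ yields
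$$\|W^q\hat Re_l\|\le C.\tag{9}$$

*Step 2: a Lipschitz bound.* Let $Y_l=\max_k\langle k,l\rangle^{-q}|X_k|$, so that $Y_k\le\langle k,l\rangle^qY_l$. Along a segment in $\Omega$ we have $\dot X=X\dot{\mathsf G}\hat R$. By (9) and Cauchy–Schwarz, $|\dot X_l|\le CY_l\|\dot g\|$, and hence also $|\dot Y_l|\le CY_l\|\dot g\|$. For $g,g'\in\Omega$ at distance at most $\Delta$, Gronwall's inequality gives
$$|X_l(g)|\le|X_l(g')|+(e^{C\Delta}-1)Y_l(g').\tag{10}$$

*Step 3: the median.* A cyclic shift of $g$ preserves $\Omega$ and shifts $X$, up to a phase. Conditionally on $\Omega$, all $Y_l$ thus have a common median $m$. Since $\|X\|^2\le Cn$, the same symmetry gives $\mathbb E(|X_l|^2\mid\Omega)\le C$.

For a suitable $C_0$, the set $\Omega_l=\{g\in\Omega:Y_l\le m,\ |X_l|\le C_0\}$ therefore has probability at least $1/4$. We use the inequality $\mathbb Ee^{\operatorname{dist}(\cdot,\mathsf A)^2/4}\le1/\mathbb P(\mathsf A)$ for standard Gaussian measure [14]. It gives
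$$\mathbb P(\operatorname{dist}(g,\Omega_l)\ge\Delta)\le4n^{-\Delta^2/2}.\tag{11}$$
Take $\Delta_l=4\big(\log(1+\langle l,0\rangle)/\log n\big)^{1/2}$. The bounds (11) then sum to less than $1/4$. By (10), with conditional probability above $1/2$,
$$Y_0\le C_0+m\max_l\langle l,0\rangle^{-q}(e^{C\Delta_l}-1)\le C_0+Cm/\sqrt{\log n}.$$
As $m$ is a median of $Y_0$, this forces $m\le2C_0$.

*Step 4: uniformity.* Apply (10) and (11) with $\Delta=4$. They give $|X_l|\le C$ on $\Omega$, outside an event of probability $4n^{-8}$. Take a union bound over $l$, the eight rows $\chi$, and $n$ equispaced points on $|\zeta|=r$.

On that circle $X$ is $C\sqrt n$-Lipschitz in $\zeta$, so the bound holds on the whole circle. The maximum principle extends it to $|\zeta|\ge r$.

This proves the lemma for $\omega\in n^{-1}\mathbb Z$. Each entry is a trigonometric polynomial in $\omega$ with at most $(1-\alpha+o(1))n$ consecutive frequencies. Interpolation with a de la Vallée Poussin kernel bounds it by $C$ times its maximum on the grid. ∎

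**Theorem 3.** *Suppose that $\log s/\log n\to\gamma\in(0,1)$ and $\rho/\log n\to\infty$. Let $x_{\min}=\theta\nu\sqrt{(\log n)/n}$, with $\theta>0$ fixed.*

*(i) If $\theta>\theta_\gamma$, then w.h.p. every node has exactly one eigenvalue of $A$ within distance $C/n$. The dynamic range is arbitrary.*

*(ii) If $\theta<\theta_\gamma$, all $|x_j|$ are equal, and a fixed arc of $\mathbb T$ contains no frequency, then w.h.p. $\mu\ge c/s$.*

**Remark 3.** Here $\sigma_s\sim x_{\min}\sqrt{LN}$. For $\theta_0<\theta<\theta_\gamma$, the rank condition $\|E_1\|<\sigma_s$ therefore holds w.h.p. with a fixed margin. Nevertheless the error in (ii) is at least $M^{1-\gamma-o(1)}$ RL.

*Proof.* Write $H_1=\sum_jH^{(j)}$, where $H^{(j)}=D_ja_jb_j^*$, $a_j=a_{\omega_j}$ and $b_j=b_{\omega_j}$.

(i) We claim that, for some $c_1>0$, each convex set $\{g:\|H^{(j)}+H[g]\|\le\kappa+4c_1\}$ has distance at least $\sqrt\gamma+c_1$ from the origin.

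Suppose not. Demodulate by $\omega_j$ and multiply by $x_{\min}/x_j$, so that the signal becomes the constant $\theta/n$. Along a subsequence, we obtain noise vectors with $\|g\|\le\sqrt\gamma+o(1)$ for which signal plus noise has Hankel norm at most $\kappa+o(1)$. The step functions with values $n\varepsilon_k$ on $[k/n,(k+1)/n)$ have $L^2$ norm $\|g\|$. So they have a weak limit point $f$ with $\|f\|^2\le\gamma$. Testing against samples of smooth functions gives $\|\mathsf H(\theta+f)\|\le\kappa$, contrary to (1).

Each of these sets thus lies in a half-space of probability at most $n^{-(\sqrt\gamma+c_1)^2}$. So w.h.p.
$$\|E_1\|\le\kappa+c_1,\qquad\|H^{(j)}+E_1\|\ge\kappa+4c_1\quad\text{for all }j.$$
Put $r_1=\kappa+2c_1$ and $r_2=\kappa+3c_1$, and let $\zeta$ range over the annulus between these radii.

First consider one frequency at a time. Let $\mathcal U_j=\mathcal U_{\omega_j}$, and let $K_j$ and $R_j^\varepsilon$ be the matrices $K$ and $R^\varepsilon$ for the signal $H^{(j)}$ alone. The second singular value of $H^{(j)}+E_1$ is at most $\|E_1\|$, so $\|R_j^\varepsilon\|\le1/c_1$. By Woodbury's identity,
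$$K_j^{-1}=\mathcal U_j^*(\zeta-\mathcal E)(R_j^\varepsilon-R)(\zeta-\mathcal E)\mathcal U_j=O(1).$$
Let $\sigma$ and $u^{(j)}$ be the top singular value and left singular vector of $H^{(j)}+E_1$. Then $|D_j||a_j^*u^{(j)}|\ge\sigma-\|E_1\|$ and $|D_j|\le\sigma+\|E_1\|$. Hence $|a_j^*u^{(j)}|\ge c$.

Now take $U_0=[a_j]$ and $V_0=[b_j]$, so that $A_0=\Lambda=\operatorname{diag}(z_j)$. The matrices $(\mathcal T-z_j)\mathcal U_j$ and $(\mathcal T^*-\bar z_j)\mathcal U_j$ are supported on the boundary coordinates and have norm $O(n^{-1/2})$. By (3) and Lemma 3,
$$(z_i-z_j)\,\mathcal U_i^*R\mathcal U_j=\mathcal U_i^*R[\mathcal T,\mathcal E]R\mathcal U_j+O(1/n)=O(1/n).$$
The off-diagonal blocks of $\mathcal U^*R\mathcal U$ therefore have absolute row and column sums $O((\log n)/\rho)=o(1)$. The same holds for $\mathcal U^*\mathcal U$.

The largest absolute row or column sum is a submultiplicative norm. In this norm, $K$ is invertible and $K^{-1}=\bigoplus K_j^{-1}+o(1)$. In particular, $H_1^\varepsilon$ has no singular value in $[r_1,r_2]$. Formula (5), applied to the projection for the singular values above $r_2$, gives in the same norm
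$$\Gamma=\operatorname{diag}\big(|a_j^*u^{(j)}|^2\big)+o(1).$$
This projection thus has rank at least $s$, and by Weyl's inequality exactly $s$.

So Lemma 1 applies, and $\Gamma^{-1}$ and $\mathcal X$ have bounded row and column sums. By (5) and Lemma 3, every $\mathsf d_j$ is $O(n^{-1/2})$. Hence $A$ is similar to $\Lambda+B'$ with $|B'_{ij}|\le C/n$.

Let $0\le t\le1$. If $(\Lambda+tB')v=\lambda v$ with $v\ne0$, then $|\lambda-z_i||v_i|\le C\|v\|_1/n$. Consequently
$$\sum_i\frac{C}{n|\lambda-z_i|}\ge1.$$
The nodes other than the nearest one contribute $O((\log n)/\rho)$. So $\lambda$ lies within $2C/n$ of a node. These discs are disjoint, and continuity in $t$ proves (i).

(ii) Scale a maximizing $f$ in (1) by $\theta/\theta_\gamma$ and smooth it. This gives $f\in C^1$ and $c_2>0$ with
$$\|f\|^2\le\gamma-c_2,\qquad\|\mathsf H(\theta+f)\|\le\kappa':=\kappa\sqrt{1-c_2/4}.$$
Let $\tau=(\kappa-\kappa')/10$. Select at least $s/(8\ell)$ frequencies that are more than $6\ell/n$ apart. Let $I$ be the set of selected $j$ for which the noise copies $(x_j/|x_j|)f$ at $\omega_j$. By (F4), w.h.p. $|I|\ge n^{c_2/2}$.

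Consider $G=E_1+\sum_{j\in I}H^{(j)}$, and group each of these frequencies with its cluster. These groups have norm at most $\kappa'+2\tau+o(1)$. By (F3), so do all but $n^{c_2/3}$ of the other clusters. Since $H_1^\varepsilon-G$ has rank $s-|I|$, (F1) gives
$$\sigma_{s+1}^\varepsilon\le\sigma_{|I|+1}(G)\le\kappa'+3\tau+o(1)\le\kappa-6\tau.\tag{12}$$

Choose smooth unit functions $u_*,v_*$, compactly supported in $(0,\alpha)$ and $(0,1-\alpha)$, and a smooth $f_*$, such that $\|f_*\|<1$ and $\langle u_*,(\mathsf Hf_*)v_*\rangle>\kappa-\tau$. W.h.p. the noise copies $f_*$ at some $\omega$ in the middle third of the empty arc. Put
$$u_j=n^{-1/2}u_*(j/n)e^{-2\pi ij\omega},\qquad v_k=n^{-1/2}v_*(k/n)e^{2\pi ik\omega}.$$
The vectors $F_L^*u$ and $F_N^Tv$ have norm $1+o(1)$, and norm $o(1)$ outside the copying window. Also $u^*H_1v=O(s/n^2)$. Hence $|u^*H_1^\varepsilon v|\ge\kappa-2\tau$.

Together with (12) and $\|H_1^\varepsilon\|\le C$, this gives $\|U^*u\|\ge c$. For a small fixed $\Delta$ we have $\|(I-\Pi_\Delta)u\|\to0$, and so $\|\Pi_\Delta U\|\ge c/2$.

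Finally, $\|y^\varepsilon\|^2=O(s/n+1/\log n)$, while $\sigma_s^\varepsilon\ge\sigma_{2s}(E_1)\to\kappa\sqrt{1-\gamma}$. Thus $\|\hat p\|\le\|y^\varepsilon\|/\sigma_s^\varepsilon\to0$. Lemma 2 now forces $s\mu\ge c$. ∎

## 4. Conclusion

For fixed sparsity, the rank condition $\|E_1\|<\sigma_s$ of [1] is asymptotically the exact boundary between success and failure of SS-ESPRIT. With $n^\gamma$ frequencies, the noise weakens some true components enough for its own peaks to displace them. The threshold then rises from $\theta_0$ to $\theta_\gamma$.

It is natural to compare with the periodogram $|\sum_ky_k^\varepsilon e^{2\pi ik\omega}|$, whose threshold effect is classical [15]. Take equal amplitudes and $\rho/\log n\to\infty$. In our normalization, Gaussian tail bounds show that the noise term is at most $1+o(1)$ everywhere and at most $\sqrt\gamma+o(1)$ on $\mathcal S$. The signal term is $\theta+o(1)$ on $\mathcal S$, and $O(1/k)+o(1)$ beyond $k$ RL from $\mathcal S$. A level set of the periodogram therefore locates $\mathcal S$ to $O(1)$ RL whenever $\theta>1+\sqrt\gamma$.

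For constant unit functions $u,v$, the convolution $u*v$ is nonconstant and has integral $\sqrt{\alpha(1-\alpha)}$. Together with Young's inequality, this gives
$$1<\theta_0\le(1-\alpha)^{-1/2}.$$
By (2), there is always a range of signal levels in which the periodogram succeeds and SS-ESPRIT fails. For square matrices $\theta_0^2=1.37396\ldots$, a loss of 1.38 dB. The square shape maximizes $\sigma_s$ for well-separated frequencies, but every $\alpha\le1/4$ has a smaller $\theta_0$, and $\theta_\gamma\to1+\sqrt\gamma$ as $\alpha\to0$.

The results have the following limits. The failure statements concern eigenvalues in $\mathbb C$, and we have not proved them for the arguments of the eigenvalues alone. In Theorem 3 the constant $C$ is not computed, and part (ii) uses the empty arc. The regime $s\propto M$ with bounded $\rho$, which contains the experiment of [1], is not covered. Formally inserting that experiment's values $M=100$, $s=20$ into $\mathrm{NSR}=\theta_\gamma^{-1}\sqrt{n/(s\log n)}$ gives a critical noise-to-signal ratio of about 50%, whereas the reported success rate starts to fall at 37%.
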